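# A Logarithmic Law for All-Time Voltage Certificates in Linearized Radial Distribution Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known closed-form voltage certificates for local droop control grow polynomially with feeder length, which has motivated coordination between inverters. We determine how much of this deterioration is real in the linearized DistFlow model with first-order, delay-free inverters. For droop curves that are linear up to a dead zone, we derive all-time bus-wise certificates, valid whenever they lie below the saturation breakpoints. Their amplification factor is at most logarithmic in the total loop gain and the spread of time constants, for every radial topology and inverter placement. Consequently, with uniformly bounded parameters, local droop without a dead zone is $O(\log N)$-competitive on $N$ buses. That is, it respects all voltage and inverter limits whenever a central planner who knows the future could do so under a disturbance larger by a factor $O(\log N)$. On uniform line feeders, we prove that no linear time-invariant controller improves this order, whatever its communication pattern. No causal nonlinear controller improves it by more than a factor $O(\log\log N)$. The upper bound follows from an entropy estimate for the inverse of a reversible Markov generator.

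## 1 Introduction

In a radial distribution grid, every inverter affects the voltages seen by the others on its feeder, and the interaction strengthens with distance from the substation. Droop control ignores this interaction: each inverter responds only to its own voltage. An operator therefore needs to know whether the voltages remain within limits at every bus and every instant as loads and generation vary. It is equally important to know how much could be gained by letting the inverters communicate.

Equilibria and convergence of local Volt/VAR control are treated in [4,5]. Local rules can settle at infeasible voltages even when a feasible dispatch exists [6]. These results do not bound the peak voltage under time-varying disturbances.

All-time certificates for slope-restricted droop curves were given by Chong, Umsonst and Sandberg [2]. Pantazis and Chong [1], whose work is our starting point, refined them bus by bus. They observed that the refined bounds still deteriorate downstream, and proposed a coordination matrix to counter this. On a uniform feeder, their local droop bound grows at least quadratically in $N$ (Example 1). Other recent certificates use invariant ellipsoids [3], or discrete-time contraction estimates under an upper bound on the gains [7]. These works leave open the true growth of the peak voltage, and whether coordination can remove it.

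We address both questions by comparison with a planner who knows the future, a benchmark used for quadratic costs in [8]. The scaling limits of [9] concern variances under local feedback. Ours concern peak values and also apply to centralized controllers.

### 1.1 Main Contributions

All results concern the linearized, continuous-time model of Section 2.

**(1) Logarithmic all-time certificates.** For droop curves that are linear up to a dead zone, we give bus-wise certificates that hold below saturation and are exact for linear curves (Theorem 1). Our main result, Theorem 2, bounds their amplification factor by an absolute constant times

$$
1+\ln\Big[\frac{\tau_{\max}}{\tau_{\min}}\Big(1+X_{\max}\sum_j d_j\Big)\Big].
$$

Here $d_j$ are the slopes, $\tau_j$ the time constants, and $X_{\max}$ the largest voltage sensitivity. No small-gain condition or regularity of the network is required. The class of curves is narrower than in [1,2], but polynomial growth is replaced by logarithmic growth. Local droop without a dead zone is therefore logarithmically competitive with the planner (Corollary 1).

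**(2) Limits of coordination.** On a uniform line, every linear time-invariant controller has competitive ratio $\Omega(\log N)$ (Theorem 3). Every causal controller has ratio $\Omega(\log N/\log\log N)$ (Theorem 4). Both bounds allow instantaneous communication and exact measurement of all disturbances. On these feeders, local droop is thus optimal among linear time-invariant controllers up to a constant factor.

## 2 Problem Formulation

### 2.1 Notation

Inequalities and absolute values of vectors and matrices are entrywise, and $\mathbf 1$ is the all-ones vector. We write $\|\cdot\|_\infty$ for the maximum norm and its induced matrix norm. The relation $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$. The function $\operatorname{sat}$ clips to $[-1,1]$.

A matrix $L$ is a *grounded Laplacian* if it is symmetric positive definite, has nonpositive off-diagonal entries, and satisfies $L\mathbf 1\ge0$. Such a matrix is a nonsingular M-matrix, so $L^{-1}\ge0$.

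### 2.2 Radial Network Model

Let $\mathcal N=\{1,\dots,N\}$ be the customer buses and $\mathcal I\subseteq\mathcal N$ the nonempty set of inverter buses. The matrix $E$ extends vectors on $\mathcal I$ by zero. Let $y_i=\bar v^2-v_i^2$ be the squared voltage deviation, $q$ the inverter reactive powers, and $u$ their commands. The model of [1,2], written for a general tree, is

$$
y=\delta-XEq,\qquad T\dot q=-q+u, \tag{1}
$$

where $T=\operatorname{diag}(\tau_j)$ and $\tau_j>0$.

The entry $X_{ij}$ is twice the reactance shared by the paths from the substation to $i$ and to $j$. Thus $X=-H$ in the notation of [1]. We set $X_{\max}=\max_iX_{ii}$. The disturbance is

$$
\delta=Xq_c-R\rho+y_0\mathbf 1,
$$

where $R$ is the resistive analogue of $X$, $q_c$ is the reactive consumption, $\rho$ is the net active injection, and $y_0$ is the deviation at the substation. We assume that $\delta$ is measurable and locally bounded.

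**Assumption 1.** The matrix $X^{-1}$ is a grounded Laplacian. $\square$

This holds for every radial network with positive line reactances, with or without service lines. Indeed, $X$ is a principal submatrix of the inverse grounded Laplacian of the whole tree. Hence $X^{-1}$ is a Schur complement of that Laplacian, and taking Schur complements preserves the defining properties [10].

Local droop control is the law $u_j=K_j(y_j)$.

**Assumption 2.** Each $K_j$ is Lipschitz, and there are $d_j>0$, $\beta_j\ge0$ and $\bar y_j\in(0,\infty]$ such that

$$
|K_j(w)-d_jw|\le d_j\beta_j\qquad\text{for }|w|\le\bar y_j. \qquad\square
$$

The usual symmetric piecewise-affine curve satisfies this with slope $d_j$, dead zone $[-\beta_j,\beta_j]$ and saturation breakpoints $\pm\bar y_j$.

### 2.3 Problem Statement

A *schedule* for $\delta$ is any solution $(q^\circ,u^\circ,y^\circ)$ of (1). It may be chosen centrally, with knowledge of the whole future of $\delta$. Fix a voltage limit $\varepsilon>0$ and ratings $Q_j>0$. The operating limits are

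$$
|y_i(t)|\le\varepsilon,\qquad |u_j(t)|\le Q_j,\qquad i\in\mathcal N,\ j\in\mathcal I,\ t\ge0. \tag{2}
$$

Let $\mathcal D$ be the set of disturbances for which some schedule with $q^\circ(0)=0$ satisfies (2).

**Definition 1.** A controller is *$c$-competitive*, where $c\ge1$, if from $q(0)=0$ it satisfies (2) for every $\delta$ with $c\delta\in\mathcal D$. $\square$

We have two objectives:

(i) Bound the voltages under local droop in terms of an arbitrary schedule (Section 3).

(ii) Bound $c$ from below for controllers with unrestricted communication (Section 4).

## 3 Logarithmic Voltage Certificates

Let $D=\operatorname{diag}(d_j)$ and define

$$
Y=E^\top XE+D^{-1},\qquad \Pi=XEY^{-1},\qquad M=YT^{-1}D.
$$

The matrix $Y$ is familiar from equilibrium analysis [4,5]. It describes the network with an extra service line of sensitivity $1/d_j$ in front of each inverter. The next lemma shows that it retains the structure of $X$.

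**Lemma 1.** Under Assumption 1, $Y^{-1}$ is a grounded Laplacian, $0\le\Pi_{ij}\le X_{\max}d_j$, and $\Pi\mathbf 1\le\mathbf 1$. $\square$

*Proof:* See Appendix. $\blacksquare$

Since $M$ is similar to a positive definite matrix, the numbers

$$
\Gamma_{ij}=\int_0^\infty\big|(\Pi Me^{-tM})_{ij}\big|\,dt,\qquad \Gamma=\max_{i\in\mathcal N}\sum_{j\in\mathcal I}\Gamma_{ij}
$$

are finite. The following certificate applies the classical peak-gain formula [11] to the difference between the droop trajectory and a schedule.

**Theorem 1.** Let Assumptions 1 and 2 hold. Suppose $\delta$ has a schedule with $|y_i^\circ(t)|\le a_i$ and $|u_j^\circ(t)|\le U_j$ for all $t\geq0$. Define

$$
\bar f_j=\max\Big\{\big|[Y(q(0)-q^\circ(0))]_j\big|,\ a_j+\beta_j+\frac{U_j}{d_j}\Big\},\qquad b_i=a_i+\sum_{j\in\mathcal I}\Gamma_{ij}\bar f_j .
$$

If $b_j\le\bar y_j$ for all $j\in\mathcal I$, then local droop gives $|y_i(t)|\le b_i$ for all $i\in\mathcal N$ and $t\ge0$.

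If $K_j(w)=d_jw$, $\beta_j=0$ and $q(0)=q^\circ(0)$, then $b_i$ equals the supremum of $|y_i(t)|$ over all times and all such disturbances. $\square$

*Proof:* First replace $K_j$ outside $[-\bar y_j,\bar y_j]$ by its continuous extension with slope $d_j$. Then $u=D(E^\top y+e)$ with $|e_j|\le\beta_j$. Put

$$
z=Y(q-q^\circ),\qquad f=E^\top y^\circ+e-D^{-1}u^\circ .
$$

Subtracting the two copies of (1) gives $\dot z=M(f-z)$ and $y=y^\circ-\Pi z$. Setting $f(s)=z(0)$ for $s<0$, we obtain

$$
y(t)=y^\circ(t)-\int_0^\infty\Pi Me^{-sM}f(t-s)\,ds. \tag{3}
$$

Since $|f|\le\bar f$, we have $|y|\le b$. This trajectory never uses the modified part of $K$. By uniqueness, it is the trajectory of the original system.

For exactness, note that $y^\circ$ and $u^\circ$ can be chosen freely within their bounds, by defining $\delta=y^\circ+XEq^\circ$. Choose their signs on $[0,t)$ so that every term in row $i$ of (3) contributes positively, and take $y_i^\circ=a_i$ from time $t$ onward. Then let $t\to\infty$. $\blacksquare$

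The main difficulty is to bound $\Gamma$. By Lemma 1, $-M^{-1}$ generates a reversible Markov chain with killing, whose semigroup contracts the maximum norm. The closed loop, however, is generated by $-M$, and $e^{-tM}$ need not be nonnegative or contractive.

Whether boundedness passes to the inverse of a generator is the *inverse generator problem*. Its answer is negative on $L^p$ spaces with $1<p<\infty$, $p\ne2$; see [12,13]. We show that reversibility limits the loss to a logarithm.

**Proposition 1.** Let $\pi$ be a positive probability vector, and write $\|f\|=\sum_j\pi_j|f_j|$. Suppose $\operatorname{diag}(\pi)M^{-1}$ is a grounded Laplacian, all eigenvalues of $M$ are at least $1$, and $\|M\|_\infty\le\vartheta$. If $0\le h\le\vartheta\mathbf 1$ and $\|h\|\le1$, then

$$
\int_0^\infty\|Me^{-tM}h\|\,dt\lesssim1+\ln\vartheta. \qquad\square
$$

*Proof:* See Appendix. $\blacksquare$

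**Theorem 2.** There is an absolute constant $C$ such that, for every network satisfying Assumption 1, every inverter set, and all positive slopes and time constants,

$$
\Gamma\le C(1+\ln\vartheta),\qquad \vartheta=\frac{\tau_{\max}}{\tau_{\min}}\Big(1+X_{\max}\sum_{j\in\mathcal I}d_j\Big). \qquad\square
$$

*Proof:* Rescaling time does not change $\Gamma$, so take $\tau_{\max}=1$. Let $m_j=d_j/\tau_j$ and $\pi_j=m_j/\sum_km_k$. By Lemma 1,

$$
\operatorname{diag}(\pi)M^{-1}=Y^{-1}\Big/\sum_km_k
$$

is a grounded Laplacian. The matrix $M$ is similar to

$$
\operatorname{diag}(m)^{1/2}\,Y\operatorname{diag}(m)^{1/2}\succeq T^{-1}\succeq I.
$$

Since $0\le X_{jk}\le X_{\max}$, we also have $\|M\|_\infty\le\vartheta$.

Fix $i$ and set $h_j=\Pi_{ij}/\pi_j$. Lemma 1 gives $\|h\|\le1$ and $0\le h_j\le X_{\max}\tau_j\sum_km_k\le\vartheta$. The matrix $\operatorname{diag}(\pi)Me^{-tM}$ is symmetric, so

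$$
(\Pi Me^{-tM})_{ij}=\pi_j(Me^{-tM}h)_j.
$$

Proposition 1 now bounds $\sum_j\Gamma_{ij}$. $\blacksquare$

We have not optimized $C$. For a particular network one should compute the integrals $\Gamma_{ij}$, while Theorem 2 controls how they scale.

**Corollary 1.** Under Assumption 1, the local law $u_j=Q_j\operatorname{sat}(y_j/\varepsilon)$ is $c$-competitive with

$$
c=1+2\Gamma\lesssim1+\ln\Big[\frac{\tau_{\max}}{\tau_{\min}}\Big(1+\frac{X_{\max}\sum_jQ_j}{\varepsilon}\Big)\Big].
$$

In particular, $c=O(\log N)$ whenever $\tau_{\max}/\tau_{\min}$ and $X_{\max}\sum_jQ_j/\varepsilon$ grow at most polynomially in $N$. $\square$

*Proof:* Apply Theorem 1 with $d_j=Q_j/\varepsilon$, $\beta_j=0$, $\bar y_j=\varepsilon$, $a_i=\varepsilon/c$ and $U_j=Q_j/c$. Then $b_i\le(1+2\Gamma)\varepsilon/c=\varepsilon$. Theorem 2 bounds $c$. $\blacksquare$

This controller uses no information about the network. Each inverter needs only its own rating and the voltage limit.

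The certificate also avoids accumulating loads along the feeder when their ramp rates are bounded.

**Corollary 2.** Let Assumptions 1 and 2 hold, with $\mathcal I=\mathcal N$ and $R=\nu X$ for a scalar $\nu$. Suppose $w=q_c-\nu\rho$ is Lipschitz, $|w_j|+\tau_j|\dot w_j|\le U_j$, $|y_0|\le\bar\varepsilon$, and $q(0)=w(0)$. Then, for all $i$ and $t$,

$$
|y_i(t)|\le\bar\varepsilon+\Gamma\max_j\Big(\bar\varepsilon+\beta_j+\frac{U_j}{d_j}\Big),
$$

provided the right side is at most $\min_j\bar y_j$. $\square$

*Proof:* Apply Theorem 1 to the schedule $q^\circ=w$, for which $y^\circ=y_0\mathbf 1$. $\blacksquare$

**Example 1.** Take $X_{ij}=x\min\{i,j\}$ and identical inverters at all buses, with slope $d$, no dead zone and zero initial state. Suppose $|\delta_i|\le\ell$, with $\ell$ below the saturation breakpoint. With all disturbance margins equal to $\ell$, the certificate of [1, Theorem 1] at bus $N$ is at least

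$$
\ell\big(1+\tfrac12xdN(N+1)\big).
$$

Theorems 1 and 2, with the zero schedule, give

$$
\ell\big(1+C+C\ln(1+xdN^2)\big)
$$

whenever this value is below the breakpoint. If identical load bounds are prescribed for all customers, the margin at bus $N$ in [1] is itself of order $N^2$. For ramp-limited loads, the bound in Corollary 2 is still $O(\log N)$.

## 4 Limits of Coordinated Control

We now consider the *uniform line*: $X_{ij}=x\min\{i,j\}$, $\mathcal I=\mathcal N$, $\tau_j=\tau$ and $Q_j=Q$. The number $\gamma=xQ/\varepsilon$ is fixed as $N$ grows.

In the proofs we choose units with $\varepsilon=Q=\tau=1$, so that $x=\gamma$. Write $(\partial^2v)_j=v_{j+1}-2v_j+v_{j-1}$. With the conventions $v_0=0$ and $v_{N+1}=v_N$, we have

$$
X^{-1}v=-\gamma^{-1}\partial^2v. \tag{4}
$$

After all signals are multiplied by $c$, a $c$-competitive controller becomes one that keeps $\|y\|_\infty\le c$ and $\|u\|_\infty\le c$ for every $\delta\in\mathcal D$.

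### 4.1 Linear coordination

Call a controller *linear time-invariant* (LTI) if the closed-loop map from $\delta$ to $q$ is a stable, strictly proper, real rational matrix $W(s)$. No sparsity is imposed on $W$. The class contains linear droop with any positive slopes. It also contains every stabilizing law $u=GDy$, which is the coordination law of [1] with linear curves and no feedforward.

**Theorem 3.** There is an absolute constant $C_1>0$ such that, on the uniform line with $N\ge N_0(\gamma)$, every $c$-competitive LTI controller satisfies $c\ge C_1\ln N$. $\square$

The proof superposes one test signal for each spatial scale, in the spirit of the maximum-norm counterexamples of de Leeuw and Mirkil [14].

*Proof:* Let $\ell$ range over the powers of two with $\ell\ge8$, $\gamma\ell^2>1$ and $\ell^2\le N$. For large $N$ there are $n\ge\frac14\log_2N$ of them. Choose $\omega_\ell>0$ so that

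$$
1+\mathrm i\omega_\ell=\gamma\ell^2p_\ell,\qquad |p_\ell|=1,
$$

and set $V_\ell=XW(\mathrm i\omega_\ell)$.

Suppose the complex vectors $\hat y_\ell,\hat u_\ell$ satisfy $\sum_\ell|\hat y_\ell|\le\mathbf 1$ and $\sum_\ell|\hat u_\ell|\le\mathbf 1$. Put $\hat\delta_\ell=\hat y_\ell+X\hat u_\ell/(1+\mathrm i\omega_\ell)$. We claim that

$$
\Big\|\sum_\ell(I-V_\ell)\hat\delta_\ell\Big\|_\infty\le c,\qquad
\Big\|\sum_\ell(1+\mathrm i\omega_\ell)X^{-1}V_\ell\hat\delta_\ell\Big\|_\infty\le c. \tag{5}
$$

For any phase $\psi$, take as $y^\circ$ and $u^\circ$ the real parts of $\sum_\ell\hat y_\ell e^{\mathrm i(\omega_\ell t+\psi)}$ and $\sum_\ell\hat u_\ell e^{\mathrm i(\omega_\ell t+\psi)}$. They define a disturbance in $\mathcal D$. The responses $y,u$ approach trigonometric polynomials, and these return arbitrarily close to their values at $t=0$ at arbitrarily late times. Varying $\psi$ proves (5). Using a single frequency also gives $\|V_\ell\|_\infty\le1+c$.

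Fix a smooth function $F$ with $F(\xi)=\xi^2/2$ for $|\xi|\le\frac12$ and $F(\xi)=0$ for $|\xi|\ge1$. Define

$$
F_{\ell,i}(j)=F\big((j-i)/\ell\big),\qquad S_\ell=\ell^2\partial^2 .
$$

Let $i\in[N/3,2N/3]$, so that $F_{\ell,i}$ is supported away from both ends. Then $(S_\ell F_{\ell,i})_i=1$. Moreover, for an absolute constant $C_0$,

$$
\sum_\ell|F_{\ell,i}|\le C_0\mathbf 1,\qquad \sum_\ell|S_\ell^2F_{\ell,i}|\le C_0\mathbf 1 .
$$

The first bound is a geometric sum, since $|F(\xi)|\lesssim\xi^2$. In the second, each term is at most $\sup|F^{(4)}|$ and vanishes at $j$ unless $\ell/4<|j-i|<2\ell$.

We use two test signals. First take $\hat y_\ell=F_{\ell,i}/(C_0p_\ell)$ and $\hat u_\ell=0$. By (4), the second inequality in (5) gives

$$
\Big|\sum_\ell(S_\ell V_\ell F_{\ell,i})_i\Big|\le C_0c. \tag{6}
$$

Next take $\hat y_\ell=0$ and $\hat u_\ell=-p_\ell S_\ell^2F_{\ell,i}/C_0$. Then $\hat\delta_\ell=S_\ell F_{\ell,i}/C_0$, and the first inequality in (5) gives

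$$
\Big|n-\sum_\ell(V_\ell S_\ell F_{\ell,i})_i\Big|\le C_0c. \tag{7}
$$

The difference between the summands in (6) and (7) telescopes in $i$. Indeed, $S_\ell F_{\ell,i}=\ell^2(F_{\ell,i+1}-2F_{\ell,i}+F_{\ell,i-1})$, so

$$
(V_\ell S_\ell F_{\ell,i})_i-(S_\ell V_\ell F_{\ell,i})_i=\ell^2\big(g_\ell(i)-g_\ell(i-1)\big),
$$

where $g_\ell(i)=(V_\ell F_{\ell,i+1})_i-(V_\ell F_{\ell,i})_{i+1}$ and $|g_\ell(i)|\le2C_0(1+c)$.

Average (6) and (7) over the at least $N/4$ values of $i$. Since $\sum_\ell\ell^2\le4N/3$, we obtain

$$
n\le2C_0c+22C_0(1+c)\le46C_0c. \qquad\blacksquare
$$

The droop law of Corollary 1 is linear while (2) holds. Hence the optimal LTI competitive ratio on the uniform line is $\Theta(\log N)$, and local droop attains this order. In particular, the logarithm in Theorem 2 cannot be improved.

### 4.2 Nonlinear coordination

A *causal controller* is any rule that determines a measurable command $u(t)$ from the restriction of $\delta$ to $[0,t]$.

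**Theorem 4.** On the uniform line, suppose a causal controller started at $q(0)=0$ satisfies $|u_j(t)|\le\lambda Q$ for every $\delta\in\mathcal D$, where $\lambda\ge1$. Let $\ell_0=\lceil\gamma^{-1/2}\rceil$. Then there are $\delta\in\mathcal D$ and $t\ge0$ such that

$$
\|y(t)\|_\infty\ge\frac{\varepsilon n}{4},\qquad n=\Big\lfloor\frac{\ln(N/(4\ell_0))}{\ln(9\sqrt\lambda)}\Big\rfloor .
$$

Consequently, every $c$-competitive causal controller has $c\gtrsim\ln N/\ln\ln N$ for $N\ge N_0(\gamma)$. $\square$

*Proof:* Assume $n\ge1$. Choose an even integer $\Lambda\in[7\sqrt\lambda,9\sqrt\lambda]$ and put $\ell_k=\ell_0\Lambda^k$ for $1\le k\le n$. Then $\Lambda\ge8$ and $4\ell_n\le N$. Define

$$
\phi_k(j)=\sin^2\frac{\pi j}{2\ell_k}\quad\text{for }j\le4\ell_n,\qquad \phi_k(j)=0\quad\text{otherwise}.
$$

By (4), $\|X^{-1}\phi_k\|_\infty\le5/(\gamma\ell_k^2)$. Set $t_0=0$ and $t_k-t_{k-1}=10/(\gamma\ell_k^2)$. For signs $\sigma_k\in\{-1,1\}$, consider

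$$
\delta(t)=\sum_{k:\,t_k\le t}\sigma_k\phi_k .
$$

This disturbance is produced by reactive load steps $\sigma_kX^{-1}\phi_k$.

*The disturbance belongs to $\mathcal D$.* On $[t_{k-1},t_k]$, let $q^\circ$ change linearly by $\sigma_kX^{-1}\phi_k$, and keep it constant after $t_n$. Then $\|\dot q^\circ\|_\infty\le\frac12$ and $\|q^\circ\|_\infty\le5/(\Lambda^2-1)\le\frac12$. Hence $\|u^\circ\|_\infty\le1$. On $[t_{k-1},t_k)$ we have $|y^\circ|\le\phi_k\le\mathbf 1$, and $y^\circ=0$ from $t_n$ onward.

*The disturbance separates two random buses.* Let all $\sigma_k$, and further signs $\xi_k$, be independent and uniform. Define

$$
i^\pm=2\ell_n+\sum_{k:\,\sigma_k=\pm1}\xi_k\ell_k .
$$

The offset of index $k$ occurs in exactly one of $i^+$ and $i^-$. The larger offsets and $2\ell_n$ are multiples of the period $2\ell_k$. The smaller offsets total at most $\ell_k/7$. Therefore

$$
\sigma_k\big(\phi_k(i^+)-\phi_k(i^-)\big)\ge\cos(\pi/7)\ge\tfrac34 ,
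$$

and summing over $k$ gives

$$
\delta_{i^+}(t_n)-\delta_{i^-}(t_n)\ge3n/4. \tag{8}
$$

*The controller cannot cancel this difference.* Put $w_k=X(q(t_k)-q(t_{k-1}))$. By causality, $w_k$ depends only on $\sigma_1,\dots,\sigma_{k-1}$. Since $\|\dot q\|_\infty\le2\lambda$, equation (4) gives $\|\partial^2w_k\|_\infty\le20\lambda/\ell_k^2$.

Condition on $\sigma_1,\dots,\sigma_{k-1}$. Write $i^\pm=j^\pm+Z^\pm$, where $Z^\pm$ collects the offsets of index below $k$. The variables $j^+$ and $j^-$ have the same conditional law. Each $Z^\pm$ is symmetric and independent of $j^\pm$.

For a symmetric integer variable $Z$, summing second differences gives

$$
|\mathbb E\,w_k(j+Z)-w_k(j)|\le\tfrac12\|\partial^2w_k\|_\infty\,\mathbb EZ^2 .
$$

It follows that

$$
\big|\mathbb E[w_k(i^+)-w_k(i^-)]\big|\le\frac{10\lambda}{\ell_k^2}\sum_{1\le l<k}\ell_l^2\le\frac{10\lambda}{\Lambda^2-1}\le\frac14 .
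$$

Since $y(t_n)=\delta(t_n)-\sum_kw_k$, inequality (8) yields $\mathbb E[y_{i^+}(t_n)-y_{i^-}(t_n)]\ge n/2$. Some choice of $\sigma$ therefore has $\|y(t_n)\|_\infty\ge n/4$.

For a $c$-competitive controller, rescale and take $\lambda=c$. Then $n\le4c$, so

$$
(4c+1)\ln(9\sqrt c)\ge\ln\big(N/(4\ell_0)\big),
$$

which gives the last claim. $\blacksquare$

Theorem 4 also shows that oversizing the inverters by any fixed factor leaves a worst-case peak deviation of order at least $\varepsilon\log N$ on $\mathcal D$. The planner succeeds because it can start moving before each load step, and communication does not supply that information.

## 5 Conclusion

In the linearized model, local droop that is linear up to a dead zone and operates below saturation amplifies disturbances by at most a logarithmic factor on every radial network. On uniform lines, its logarithmic competitive ratio has the best possible order among LTI controllers. Coordination may still improve constants or exploit a narrower class of disturbances, as in the case studies of [1].

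A factor $\log\log N$ remains between our upper and lower bounds for nonlinear controllers. The upper bound does not cover operation in saturation, sampling, delays or AC losses. Whether it extends to all slope-restricted curves is also not settled here.

## 6 Appendix

*Proof of Lemma 1:* Let $L=X^{-1}$ and $L_D=L+EDE^\top$. Both are grounded Laplacians. Since $L_DXE=EDY$, we have $\Pi=L_D^{-1}ED\ge0$. Moreover,

$$
X-L_D^{-1}=L_D^{-1}EDE^\top X\ge0,\qquad \mathbf 1-\Pi\mathbf 1=L_D^{-1}L\mathbf 1\ge0 .
$$

Thus $\Pi_{ij}\le X_{ij}d_j\le X_{\max}d_j$ and $\Pi\mathbf 1\le\mathbf 1$.

Finally, $E^\top\Pi=(Y-D^{-1})Y^{-1}$ gives $Y^{-1}=D(I-E^\top\Pi)$. This symmetric positive definite matrix therefore has nonpositive off-diagonal entries and nonnegative row sums. $\blacksquare$

### 6.1 Entropy estimates

Throughout, assume the hypotheses of Proposition 1, which imply $\vartheta\ge1$. Put

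$$
A=M^{-1},\qquad P_r=e^{-rA},\qquad h_r=P_rh,\qquad \langle f,g\rangle=\sum_j\pi_jf_jg_j .
$$

There are $\kappa_{jk}=\kappa_{kj}\ge0$ and $\kappa_j\ge0$ with

$$
\langle Af,g\rangle=\sum_{j<k}\kappa_{jk}(f_j-f_k)(g_j-g_k)+\sum_j\kappa_jf_jg_j .
$$

The operators $P_r$ are entrywise nonnegative, self-adjoint for $\langle\cdot,\cdot\rangle$, and contractive in both $\|\cdot\|$ and $\|\cdot\|_\infty$. Self-adjointness also gives $\|Mf\|\le\vartheta\|f\|$.

For $f\ge0$, define the entropy and the Fisher information by

$$
\mathcal H(f)=\sum_j\pi_j(f_j\ln f_j-f_j),\qquad
\mathcal F(f)=\sum_{j<k}\kappa_{jk}(f_j-f_k)(\ln f_j-\ln f_k).
$$

The function $\mathcal F$ is nonnegative, convex and homogeneous of degree one, hence subadditive.

On each connected component of the graph $\{\kappa_{jk}>0\}$, an orbit $f_r=P_rf$ is either identically zero or positive for all $r>0$. Zero components are omitted from the sums. Differentiation gives

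$$
\frac d{dr}\|f_r\|=-\sum_j\kappa_jf_{r,j},\qquad
\frac d{dr}\mathcal H(f_r)=-\mathcal F(f_r)-\sum_j\kappa_jf_{r,j}\ln f_{r,j}. \tag{9}
$$

The proof rests on two facts. The total Fisher information of $h_r$ is logarithmic (Lemma 2). At each time scale, the Fisher information near that scale controls the smoothness of $r\mapsto h_r$ (Lemma 4).

**Lemma 2.** It holds that $\int_0^\infty\mathcal F(h_r)\,dr\le1+2\ln\vartheta$. $\square$

*Proof:* We have $\mathcal H(h)\le\ln\vartheta$ and $h_r\to0$. By (9),

$$
\int_0^\infty\mathcal F(h_r)\,dr\le\ln\vartheta-\int_0^\infty\sum_j\kappa_jh_{r,j}\ln h_{r,j}\,dr .
$$

Use $-w\ln w\le w\ln(1/b)+b-w$ with $b=\vartheta^{-1}e^{-r/\vartheta}$. Here $\int_0^\infty b\,dr=1$, and $\sum_j\kappa_j=\langle A\mathbf 1,\mathbf 1\rangle\le1$. Furthermore,

$$
\int_0^\infty\sum_j\kappa_jh_{r,j}\,dr=\|h\|,\qquad
\int_0^\infty r\sum_j\kappa_jh_{r,j}\,dr=\|Mh\|\le\vartheta\|h\| .
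$$

The second term in the first display is thus at most $\|h\|\ln\vartheta+\|h\|+1-\|h\|\le1+\ln\vartheta$. $\blacksquare$

Bounding total variation by entropy increments is a known technique for random walks [15]. We need a version for signed vectors that can be iterated.

**Lemma 3.** If $|f|\le g$ and $r>0$, then

$$
r\|AP_rf\|\le2\|f\|^{1/2}\Big(\|g\|+\int_0^r\mathcal F(P_sg)\,ds\Big)^{1/2}. \qquad\square
$$

*Proof:* Write $J(f)=\int_0^r\mathcal F(P_sf)\,ds$, and first suppose $0\le f\le g$. For $\|\varphi\|_\infty\le1$, let $f_s=P_sf$ and $\varphi_s=P_{r-s}\varphi$. Then

$$
\frac d{ds}\langle f_s,\varphi_s^2\rangle=\sum_{j<k}\kappa_{jk}(f_{s,j}+f_{s,k})(\varphi_{s,j}-\varphi_{s,k})^2+\sum_j\kappa_jf_{s,j}\varphi_{s,j}^2 .
$$

The integral of the right side over $[0,r]$ is therefore at most $\|f\|$.

Now expand $r\langle AP_rf,\varphi\rangle=\int_0^r\langle Af_s,\varphi_s\rangle\,ds$. By (9), the terms with $\kappa_j$ contribute at most $\|f\|$. To the terms with $\kappa_{jk}$, apply Cauchy–Schwarz together with

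$$
\frac{(a-b)^2}{a+b}\le\tfrac12(a-b)(\ln a-\ln b).
$$

Maximizing over $\varphi$ gives

$$
r\|AP_rf\|\le\|f\|+\big(\tfrac12\|f\|J(f)\big)^{1/2}. \tag{10}
$$

Next we compare $J(f)$ with $J(g)$. Put $g_s=P_sg$ and $\tilde f_s=g_s-f_s$, and define entrywise

$$
\Psi_s=g_s\ln g_s-f_s\ln f_s-\tilde f_s\ln\tilde f_s .
$$

Binary entropy is at most $\ln2$, so $0\le\Psi_s\le g_s$. Applying (9) to the three orbits gives

$$
\begin{aligned}
J(f)+J(g-f)-J(g)&=\|\Psi_r\|-\|\Psi_0\|+\int_0^r\sum_j\kappa_j\Psi_{s,j}\,ds\\
&\le\|g_r\|+\int_0^r\sum_j\kappa_jg_{s,j}\,ds=\|g\| .
\end{aligned}
$$

Hence $J(f)\le J(g)+\|g\|$.

For signed $f$, apply this bound and (10) to the positive and negative parts $f_\pm$. The result follows from $\|f_+\|^{1/2}+\|f_-\|^{1/2}\le(2\|f\|)^{1/2}$ and $\|f\|\le\|g\|$. $\blacksquare$

Define

$$
\Delta(r)=1+\int_{r/4}^{2r}\mathcal F(h_s)\,ds .
$$

By Fubini's theorem and Lemma 2,

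$$
\int_0^\infty(\Delta(r)-1)\,\frac{dr}r\le(\ln8)(1+2\ln\vartheta). \tag{11}
$$

**Lemma 4.** For all $\eta,r>0$,

$$
\|(I-P_\eta)^3h_r\|\le\min\big\{8,\ 128(\eta/r)^{7/4}\Delta(r)\big\}. \qquad\square
$$

*Proof:* The bound $8$ follows from contractivity, and it implies the other bound when $r<2\eta$. Let $r\ge2\eta$, put $a=r/4$, and define

$$
f^{(k)}=(I-P_\eta)^kh_{(k+1)a},\qquad g^{(k)}=(I+P_\eta)^kh_{(k+1)a}.
$$

Then $|f^{(k)}|\le g^{(k)}$. For $k\le2$, subadditivity of $\mathcal F$ and $4a+2\eta\le2r$ give

$$
\|g^{(k)}\|+\int_0^a\mathcal F(P_sg^{(k)})\,ds\le4\Delta(r).
$$

Since $f^{(k+1)}=\int_0^\eta P_sAP_af^{(k)}\,ds$, Lemma 3 yields

$$
\|f^{(k+1)}\|\le\theta\|f^{(k)}\|^{1/2},\qquad \theta=16\eta\,\Delta(r)^{1/2}/r .
$$

Starting from $\|f^{(0)}\|\le1$, three iterations give $\|f^{(3)}\|\le\theta^{7/4}$. Finally, $\Delta^{7/8}\le\Delta$. $\blacksquare$

The argument below needs an exponent greater than $3/2$, which is why we take three differences.

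### 6.2 Proof of Proposition 1

Let $k(t)=Me^{-tM}h$. For $\operatorname{Re}s>0$, put $\alpha=1/s$ and

$$
\mathcal R=(\alpha I+A)^{-1}=\int_0^\infty e^{-\alpha r}P_r\,dr,\qquad\text{so that}\qquad \mathcal R^2=\int_0^\infty re^{-\alpha r}P_r\,dr .
$$

The Laplace transform of $k$ is $\hat k(s)=\alpha\mathcal Rh$. Hence

$$
\hat k'(s)=-\alpha^2\mathcal Rh+\alpha^3\mathcal R^2h. \tag{12}
$$

*Step 1: one frequency band.* Fix $x>0$ and an integer $n\ge0$. Put $\eta=2^nx$ and

$$
\Omega_n=\{\omega\in\mathbb R:\ \eta\le|x+\mathrm i\omega|<2\eta\}.
$$

These bands cover $\mathbb R$, and $\Omega_n$ has length at most $4\eta$. For $s=x+\mathrm i\omega$ with $\omega\in\Omega_n$,

$$
\tfrac12<|\eta\alpha|\le1,\qquad \operatorname{Re}\alpha\ge\frac1{4\sigma},\qquad\text{where }\sigma=4^nx .
$$

For a vector function $F$ on $\Omega_n$, define

$$
\|F\|_n=\sum_j\pi_j\sup_{\omega\in\Omega_n}|F_j(\omega)| .
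$$

Each $P_r$ contracts this norm, because it is entrywise nonnegative and contracts $\|\cdot\|$.

Let $\nabla=I-P_\eta$, $z=e^{-\eta\alpha}$ and $\zeta=-z/(1-z)$. We have $|z|\le1$, and the exponential series gives $|1-z|\ge(3-e)|\eta\alpha|\ge\frac18$. The identity

$$
(I-zP_\eta)\mathcal R=\int_0^\eta e^{-\alpha r}P_r\,dr
$$

and the factorization $I-zP_\eta=(1-z)(I-\zeta\nabla)$ imply

$$
\mathcal R=\mathcal B+\zeta^3\nabla^3\mathcal R,\qquad
\mathcal B=\frac{I+\zeta\nabla+\zeta^2\nabla^2}{1-z}\int_0^\eta e^{-\alpha r}P_r\,dr .
$$

Consequently,

$$
\mathcal R^2=\mathcal B^2+\zeta^3\mathcal B\nabla^3\mathcal R+\zeta^3\nabla^3\mathcal R^2 .
$$

Also $\|\mathcal BF\|_n\lesssim\eta\|F\|_n$. Substituting into (12) gives

$$
\eta\|\hat k'\|_n\lesssim1+\eta^{-2}\int_0^\infty(\eta+r)e^{-r/(4\sigma)}\|\nabla^3h_r\|\,dr .
$$

Apply the first bound of Lemma 4 for $r\le\eta$ and the second for $r>\eta$. With $\chi(v)=v^{1/4}e^{-v/4}$ and $\sigma/\eta=2^n$, we obtain

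$$
\eta\|\hat k'\|_n\lesssim2^{n/4}\int_0^\infty\chi\Big(\frac r{4^nx}\Big)\Delta(r)\,\frac{dr}r. \tag{13}
$$

The additive constant has been absorbed using $\Delta\ge1$.

*Step 2: summation over bands.* The Fourier transform of $te^{-xt}k_j(t)$, extended by zero to $t<0$, is $-\hat k_j'(x+\mathrm i\omega)$. By Cauchy–Schwarz and Plancherel's theorem,

$$
\begin{aligned}
\int_0^\infty xte^{-2xt}|k_j(t)|\,dt
&\lesssim x^{1/2}\|\hat k_j'(x+\mathrm i\,\cdot)\|_{L^2(\mathbb R)}\\
&\lesssim\sum_{n\ge0}2^{-n/2}\,(2^nx)\sup_{\Omega_n}|\hat k_j'| .
\end{aligned}
$$

Multiply by $\pi_j$, sum over $j$, and use (13):

$$
\int_0^\infty xte^{-2xt}\|k(t)\|\,dt\lesssim\sum_{n\ge0}2^{-n/4}\int_0^\infty\chi\Big(\frac r{4^nx}\Big)\Delta(r)\,\frac{dr}r. \tag{14}
$$

*Step 3: summation over time scales.* Let $t_*=1+\ln\vartheta$. Integrate (14) against $dx/x$ over $[1/t_*,2\vartheta]$. For each $t\in[1/\vartheta,t_*]$ this interval contains $[1/t,2/t]$. The left side is therefore at least

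$$
\frac{e^{-2}-e^{-4}}2\int_{1/\vartheta}^{t_*}\|k(t)\|\,dt .
$$

On the right side, write $\Delta=1+(\Delta-1)$ and note that $\int_0^\infty\chi(v)\,dv/v<\infty$. The first part contributes $\lesssim\ln(2\vartheta t_*)$. For the second part, integrate in $x$ first and use (11). Hence

$$
\int_{1/\vartheta}^{t_*}\|k(t)\|\,dt\lesssim1+\ln\vartheta .
$$

*Step 4: short and long times.* For $t\le1/\vartheta$, we have $\|k(t)\|\le\vartheta e^{\vartheta t}$, whose integral over this range is $e-1$. For $t\ge1$, every eigenvalue $\mu\ge1$ of $M$ satisfies $\mu e^{-t\mu}\le e^{-t}$. By self-adjointness,

$$
\|k(t)\|\le\langle k(t),k(t)\rangle^{1/2}\le e^{-t}\langle h,h\rangle^{1/2}\le\vartheta^{1/2}e^{-t}.
$$

The integral of this bound over $[t_*,\infty)$ is at most $1$. Adding the three ranges proves the proposition. $\blacksquare$
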